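# Statistical Consistency of Contrastive Representation Learning with a Shared Encoder

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive representation learning (CRL) is statistically consistent for retrieval when its risk is minimized over all scoring functions, or over pairs of encoders. Augmentation-based methods, however, pass both views through one encoder. This raises three questions: (i) does consistency survive; (ii) if not, how much retrieval accuracy can be lost; and (iii) which losses lose none? We answer them for positive pairs that are conditionally i.i.d. given a latent source, a model in which shared encoders are expressive enough to rank optimally.

The standard log-sum-exp loss fails as badly as possible. For every $\varepsilon>0$ there is a distribution on which some shared encoder has AUC at least $1-\varepsilon$, while every risk-minimizing shared encoder has AUC at most $\varepsilon$. This holds at every temperature and with no limit on the embedding dimension. We then characterize the consistent losses among regular optimized certainty equivalents. They are exactly those whose divergence generator has the form $\sum_{k\ge2}a_k(t-1)^k$ with all $a_k\ge0$. The mean-variance loss is one of them, whereas every loss that grows faster than quadratically can be driven to chance level.

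## 1 Introduction

Contrastive representation learning trains a scoring function $s$ to rate related pairs above unrelated ones. In the self-supervised setting, positive pairs $(x,y)$ follow a joint distribution $p$, and negatives $y'$ are drawn independently from its marginal. The population objective at temperature $\tau>0$ is

$$
\mathcal L(s)=\mathbb E_{(x,y)\sim p}\,\tau\log \mathbb E_{y'}\exp\Big(\frac{s(x,y')-s(x,y)}{\tau}\Big).\tag{1}
$$

Li et al. (2026a) measure retrieval quality by the AUC criterion

$$
\mathcal E(s)=\mathbb P\big(s(x,y)>s(x,y')\big)+\tfrac12\,\mathbb P\big(s(x,y)=s(x,y')\big).\tag{2}
$$

They prove $\mathcal E^*-\mathcal E(s)\le\sqrt{2(\mathcal L(s)-\mathcal L^*)/\tau}$, where both optima range over all measurable scores. Their generalization bounds concern the smaller class $s(x,y)=f(x)^\top f(y)$ with a single encoder $f$, as in SimCLR (Chen et al., 2020). An approximation error connects the two results, and it is expected to be negligible for large networks. For two separate encoders this has since been proved (Li et al., 2026b).

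We ask: *does minimizing the contrastive risk over shared encoders of unlimited size give optimal retrieval, and if not, which contrastive loss does?*

We work in the usual model of data augmentation, where $x$ and $y$ are independent views of one latent source. The density ratio $r(x,y)=p(x,y)/(p(x)p(y))$ is then a positive semidefinite (PSD) kernel, and it ranks optimally. So the architecture can express the right ranking. The loss aims at $\log r$, which need not be PSD. This alone does not decide the question, because a score can have positive excess risk and still rank perfectly.

**Our first main contribution** is to show that the worst-case retrieval regret of (1) with a shared encoder equals $1$ (Theorem 3.1). On an explicit distribution, every minimizer ranks almost all positives *below* almost all negatives. Neither a norm constraint, nor a different temperature, nor more data repairs this.

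**Our second main contribution** is a characterization of the losses that remain consistent (Theorem 4.1). Li et al. (2026a) embed (1) in a family of optimized certainty equivalent (OCE) losses and ask which disutility function $\phi$ is preferable. Over unrestricted scores, all regular choices are consistent. With a shared encoder, we prove that

$$
\mathcal L^\phi\text{ is consistent}\iff \phi^*(t)=\sum_{k\ge2}a_k(t-1)^k\ \text{ for all }t>0,\ \text{ with }a_k\ge0,
$$

where $\phi^*$ is the convex conjugate. The main step is a reduction showing that optimal *rankings* on all distributions force a constraint on the *values* of the scores.

### 1.1 Related Work

Consistency over unrestricted scores is established by Li et al. (2026a) and, for InfoNCE, by Ryu et al. (2025). Lin and Mei (2025) study the OCE family below in its $f$-divergence form and identify its unrestricted minimizers. Our data model is that of Saunshi et al. (2019) and HaoChen et al. (2021). The spectral contrastive loss of the latter is closely related to the mean-variance loss, and is known to factorize $r$.

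The limited expressiveness of a shared encoder is also known. Okuno et al. (2019) describe it through positive and conditionally positive definite kernels. Johnson et al. (2023) observe that $r$ is PSD and that the population optimum need not be representable. Huh et al. (2024) give a sufficient condition for representing $\log r$, and Vock et al. (2026) relate attainability of the optimum to Euclidean distance matrices. Sun et al. (2026) compare the bias and variance of shared and dual projections. Arvanitakis et al. (2026) show that accuracy can collapse when the dimension is too small.

Our work differs from these in three respects: (i) the optimal ranking is representable and the dimension is unlimited; (ii) we determine how the constrained minimizer ranks; and (iii) our condition on the loss is necessary as well as sufficient.

On the technical side, entrywise maps preserving positivity were characterized by Schoenberg (1942), Horn (1969) and Vasudeva (1979). Lemma 4.3 adapts standard arguments from that theory (see Khare, 2022) to a restricted set of matrices. Robertson (2026) arrives at the same power series for a different problem, namely positivity of matrices of pairwise $f$-mutual informations. Section 3 uses Fourier duality on matrices over a finite field, in the manner of Delsarte (1978).

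## 2 Problem Formulation

| Symbol | Description |
|---|---|
| $r$ | Density ratio of positive pairs to independent pairs |
| $\mathcal S$, $\mathcal S_B$ | Shared-encoder scores; those with $s(x,x)\le B$ |
| $\phi$, $\phi^*$, $\psi$ | Disutility function, its conjugate, and the inverse of $\phi'$ |
| $\mathcal L^\phi$, $\mathcal L^\phi_*$ | OCE risk and its unrestricted infimum |
| $\mathcal E$, $\mathcal E^*$ | AUC and its unrestricted supremum |

### 2.1 Two-view distributions and shared encoders

Let $\mathcal X$ be a standard Borel space. A *two-view distribution* draws a latent class $c$ and then draws $x,y$ independently from a distribution $\mathcal D_c$ on $\mathcal X$. We write $p_{\mathcal X}$ for the marginal, and assume that $p$ has a density $r$ with respect to $p_{\mathcal X}\otimes p_{\mathcal X}$. On finite spaces we assume that every point has positive mass.

From now on, an unadorned $\mathbb E$ treats $x,y,y'$ as independent draws from $p_{\mathcal X}$. Thus $\mathbb E_y r(x,y)=1$. Symmetrizing (2) in $y,y'$ gives

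$$
\mathcal E(s)=\tfrac12+\tfrac14\,\mathbb E\Big[\big(r(x,y)-r(x,y')\big)\operatorname{sign}\big(s(x,y)-s(x,y')\big)\Big].\tag{3}
$$

Hence $\mathcal E^*=\mathcal E(r)$. On a finite space, $s$ attains $\mathcal E^*$ if and only if $r(x,y)>r(x,y')$ always implies $s(x,y)>s(x,y')$.

Let $\mathcal S$ be the set of scores $f(x)^\top f(y)$ with $f:\mathcal X\to\mathbb R^d$ bounded and measurable, for any finite $d$. For $B\in(0,\infty]$, let $\mathcal S_B$ be the subset with $\|f(x)\|^2\le B$ for all $x$.

On a finite space, $\mathcal S$ is the cone of PSD matrices. With $d_x(c)=\mathcal D_c(x)/p_{\mathcal X}(x)$ we have

$$
r(x,y)-1=\operatorname{Cov}_c\big(d_x(c),d_y(c)\big).\tag{4}
$$

So $r-1$ and $r$ are PSD, and a small multiple of $r$ attains $\mathcal E^*$ in every $\mathcal S_B$.

### 2.2 OCE contrastive losses

We use the OCE losses (Ben-Tal and Teboulle, 2007) of Li et al. (2026a, Appendix E), with the linear pairwise loss:

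$$
\mathcal L^\phi(s)=\mathbb E_{(x,y)\sim p}\min_{\mu\in\mathbb R}\Big\{\tau\,\mathbb E_{y'}\phi\Big(\frac{s(x,y')-s(x,y)-\mu}{\tau}\Big)+\mu\Big\}.
$$

The following regularity condition is in force throughout.

**Assumption 2.1.** The function $\phi:\mathbb R\to\mathbb R$ is convex, nondecreasing and differentiable, with $\phi(0)=0$ and $\phi'(0)=1$. For each $t>0$, the equation $\phi'(u)=t$ has exactly one solution $u=\psi(t)$.

Then $\psi$ is continuous and strictly increasing, $\psi(1)=0$, and $\phi^*(t)=\int_1^t\psi$ for $t>0$. The choice $\phi(u)=e^u-1$ gives (1), with $\psi=\log$. The *mean-variance* choice $\phi(u)=\frac12(1+u)_+^2-\frac12$ has $\psi(t)=t-1$.

For bounded $s$, a change of the variable $\mu$ gives

$$
\mathcal L^\phi(s)=\tau\,\mathbb E_x\min_\mu\mathbb E_y\big[\phi(s/\tau-\mu)-r\cdot(s/\tau-\mu)\big].\tag{5}
$$

Let $\mu_s(x)$ be the minimizer and put $u_s(x,y)=s(x,y)/\tau-\mu_s(x)$. The minimizer is characterized by $\mathbb E_y\phi'(u_s(x,y))=1$.

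Define the Fenchel–Young gap $\Gamma(u,t)=\phi(u)-tu+\phi^*(t)\ge0$. For $t>0$ it is convex in $u$ and vanishes only at $\psi(t)$. Therefore

$$
\Gamma(u_j,t)\to0\quad\Longrightarrow\quad u_j\to\psi(t).\tag{6}
$$

The infimum of (5) over bounded scores is $\mathcal L^\phi_*=-\tau\mathbb E\phi^*(r)$. This value is a lower bound because $\Gamma\ge0$. By monotone convergence, it is approached by $\tau\psi(r)$ with $r$ clipped to $[1/j,j]$. When it is finite,

$$
\mathcal L^\phi(s)-\mathcal L^\phi_*=\tau\,\mathbb E\,\Gamma(u_s,r),\tag{7}
$$

and replacing $\mu_s$ by any other function gives an upper bound.

**Definition 2.2.** The loss $\mathcal L^\phi$ is *consistent with a shared encoder* if, for every two-view distribution with $\mathcal L^\phi_*>-\infty$ and every sequence $s_j\in\mathcal S$,

$$
\mathcal L^\phi(s_j)\to\inf_{\mathcal S}\mathcal L^\phi\quad\Longrightarrow\quad\mathcal E(s_j)\to\mathcal E^*.
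$$

## 3 Inconsistency of CRL with a Shared Encoder

In this section we construct distributions on which the constrained minimizer can be found exactly. We treat the standard loss first, and then all losses of superquadratic growth.

### 3.1 The log-sum-exp loss

**Theorem 3.1.** *For every $\varepsilon\in(0,1)$ there is a two-view distribution on a finite set such that, for all $\tau>0$ and all $B\in(0,\infty]$:*

*(a) $\max_{s\in\mathcal S_B}\mathcal E(s)=\mathcal E^*\ge1-\varepsilon$.*

*(b) $\mathcal L$ attains its minimum over $\mathcal S_B$. Moreover, there is $\gamma>0$ such that every $s\in\mathcal S_B$ with $\mathcal L(s)\le\min_{\mathcal S_B}\mathcal L+\gamma$ satisfies $\mathcal E(s)\le\varepsilon$.*

Our examples live on a finite abelian group $G$. For a real even function $g$ and a character $\chi$, write $\hat g(\chi)=\mathbb E_z g(z)\chi(z)$, with $z$ uniform on $G$.

A *coset distribution* draws a random subgroup $H$, takes a uniform coset of $H$ as the latent class, and draws both views uniformly from that coset. Its marginal is uniform, its density ratio has the form $r(y-x)$, and

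$$
\hat r(\chi)=\mathbb P(\chi\text{ is trivial on }H).\tag{8}
$$

The proof of Theorem 3.1 rests on two lemmas. The first certifies that a given score is optimal.

**Lemma 3.2** (Optimality certificate). *Consider a coset distribution. Let $g:G\to\mathbb R$ be even, with $\hat g\ge0$ and $\tau g(0)\le B$. Suppose that $\rho=\phi'(g-\mu)$ is positive and has mean one for some $\mu\in\mathbb R$. Suppose also that for some $\nu\ge0$,*

$$
\hat r(\chi)-\hat\rho(\chi)\le\nu\ \text{ for all }\chi,\qquad\text{with equality whenever }\hat g(\chi)>0,
$$

*and that $\nu=0$ unless $\tau g(0)=B$. Then $s_0(x,y)=\tau g(y-x)$ minimizes $\mathcal L^\phi$ over $\mathcal S_B$. Every minimizing sequence satisfies $s_j(x,y)-s_j(x,y')\to s_0(x,y)-s_0(x,y')$ for all $x,y,y'$.*

The proof is in Appendix A.1.

The second lemma supplies one block of the example. Let $M=\mathbb F_2^{N\times N}$, with characters $\chi_S(A)=(-1)^{\operatorname{tr}(S^\top A)}$ indexed by $S\in M$. Put

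$$
\omega(A)=2^{-\operatorname{rank}A},\qquad\rho_\lambda=\frac{e^{\lambda\omega}}{\mathbb E e^{\lambda\omega}}.
$$

For uniform $a,b\in\mathbb F_2^N$ we have $\omega(A)=\mathbb P(Ab=0)=\mathbb E_{a,b}\,\chi_{ab^\top}(A)$. So $\hat\omega$ is nonnegative and supported on matrices of rank at most one.

**Lemma 3.3** (One block). *Fix $\delta\in(0,1/2]$. For all large $N$ there are a coset distribution on $M$ with ratio $r_1$, a number $\lambda_*>0$, and a function $\nu:[0,\lambda_*]\to[0,\infty)$ with $\nu(\lambda_*)=0$, such that:*

*(a) For a positive pair, $y-x$ is invertible with probability at least $1-2\delta$.*

*(b) For all $S\ne0$ and $\lambda\in[0,\lambda_*]$,*

$$
0\le\hat r_1(S)\le\tfrac12,\qquad\hat\rho_\lambda(S)\ge0,\qquad\hat r_1(S)-\hat\rho_\lambda(S)\le\nu(\lambda).
$$

*The last inequality is an equality when $S$ has rank one.*

The proof is in Appendix A.2.

*Proof of Theorem 3.1.* Let $k=\lceil\log_2(3/\varepsilon)\rceil$ and $\delta=\varepsilon/(3k)$. Take $k$ independent copies of the distribution in Lemma 3.3. This is a coset distribution on $G=M^k$ with ratio $r_1^{\otimes k}$. Given $\tau$ and $B$, set

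$$
g(z)=\lambda\sum_{i=1}^k\big(\omega(z_i)-\mathbb E\omega\big),\qquad\lambda=\min\Big\{\lambda_*,\ \frac{B}{\tau k(1-\mathbb E\omega)}\Big\}>0.
$$

We verify Lemma 3.2 with $\rho=\rho_\lambda^{\otimes k}$ and $\nu=\nu(\lambda)$. By the choice of $\lambda$, we have $\tau g(0)\le B$, and $\nu=0$ unless equality holds. Also, $\hat g\ge0$ is supported on characters with exactly one nonzero block, of rank one. On these characters $\hat r-\hat\rho=\nu$. On the trivial character the difference is zero.

Now consider a character with nonzero blocks $S_1,\dots,S_j$, where $j\ge1$. Put $\alpha_i=\hat r_1(S_i)$ and $\beta_i=\min\{\alpha_i,\hat\rho_\lambda(S_i)\}$. These numbers lie in $[0,1/2]$, and $\alpha_i-\beta_i\le\nu$. By telescoping,

$$
\hat r-\hat\rho\le\prod_i\alpha_i-\prod_i\beta_i\le j\,2^{1-j}\nu\le\nu.
$$

Hence $s_0(x,y)=\tau g(y-x)$ is a minimizer.

Let $T\subset G$ be the set of tuples whose blocks are all invertible. The function $g$ takes its *minimum* exactly on $T$. A uniform matrix is invertible with probability at most $1/2$. So for a positive $y$ and a negative $y'$,

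$$
\mathbb P(y-x\in T,\ y'-x\notin T)\ge1-2k\delta-2^{-k}\ge1-\varepsilon.
$$

On this event $s_0(x,y)<s_0(x,y')$. By Lemma 3.2, these finitely many strict inequalities persist for all scores whose risk is close enough to the minimum. This proves (b).

The score $\mathbb I[y-x\in T]$ has AUC at least $1-\varepsilon$. Together with (4), this proves (a). ∎

**Remark 3.4.** The identity $g(0)=\sum_\chi\hat g(\chi)$ explains the failure. Every Fourier mode used by a shared encoder raises its self-similarity $g(0)$, and the exponential penalizes self-similarities much above $\log|G|$. The minimizer therefore uses only the largest modes of $r$. In the example those modes come from rare positives, and they order the common positives backwards.

The conclusion passes to the empirical risk of Li et al. (2026a), which uses $n$ positive pairs and $m$ shared negatives.

**Corollary 3.5.** *In Theorem 3.1, let $\mathcal F\subset\mathcal S_B$ be a uniformly bounded class that contains a minimizer of $\mathcal L$ over $\mathcal S_B$. Almost surely, for all large $n$ and $m$, every empirical risk minimizer in $\mathcal F$ has AUC at most $\varepsilon$.*

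*Proof.* On a finite space, the empirical risk is a continuous function of $s$ and the two empirical distributions. It therefore converges to $\mathcal L$ uniformly on $\mathcal F$, almost surely. Apply Theorem 3.1(b). ∎

**Remark 3.6.** Adding a constant to $s$ changes neither $\mathcal L$ nor $\mathcal E$. Since $s_0$ has constant diagonal, the corollary with $B=1$ covers cosine similarity.

With $B=\infty$, it covers the ReLU networks of Li et al. (2026a, Assumption 4.1) on one-hot inputs, once their widths and norm bounds are large enough. To see this, embed $f$ isometrically in $\mathbf 1^\perp\subset\mathbb R^{d+1}$ and add a large multiple of $\mathbf 1$. All features become nonnegative, and $s$ changes by a constant.

The symmetric CLIP objective equals $2\mathcal L$ here, so it fails as well.

### 3.2 Superquadratic losses

The derivative $\phi'$ is the weight that the loss gives to a hard negative. Any superlinear growth of this weight allows a large regret.

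**Theorem 3.7.** *Suppose that $\sup_{u\ge1}\phi'(u)/u=\infty$. For every $\varepsilon\in(0,1)$ there is a two-view distribution on a finite set with $\mathcal E^*\ge1-\varepsilon$ on which $\mathcal L^\phi$ attains its minimum over $\mathcal S$, and every minimizer satisfies $\mathcal E(s)\le\frac12+\varepsilon$.*

The proof is in Appendix A.3. The growth condition is sharp, since the mean-variance loss has linear weights and is consistent, as we show next.

## 4 Characterization of the Consistent Losses

In this section we determine which losses satisfy Definition 2.2. We then give a quantitative guarantee for the simplest of them.

### 4.1 A necessary and sufficient condition

**Theorem 4.1.** *The following are equivalent.*

*(i) $\mathcal L^\phi$ is consistent with a shared encoder.*

*(ii) For every two-view distribution on a finite set with $r>0$, at least one sequence minimizing $\mathcal L^\phi$ over $\mathcal S$ satisfies $\mathcal E(s_j)\to\mathcal E^*$.*

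*(iii) $\inf_{\mathcal S}\mathcal L^\phi=\mathcal L^\phi_*$ for every two-view distribution.*

*(iv) $\phi^*(t)=\sum_{k\ge2}a_k(t-1)^k$ for all $t>0$, with $a_k\ge0$.*

The main implication is (ii)$\Rightarrow$(iv), which follows from two lemmas. Call $A$ a *moment matrix* if $A_{ij}=\mathbb E[d_id_j]>0$ for nonnegative mean-one random variables $d_i$ on a finite probability space.

**Lemma 4.2** (From rankings to values). *If (ii) holds, then every moment matrix $A$ satisfies*

$$
\sum_{i,j}w_iw_j\,\psi(A_{ij})\ge0\qquad\text{whenever }\sum_iw_i=0.\tag{9}
$$

The proof, in Appendix B.1, places an approximate copy of $A$ on items of very small probability. It also adds common items whose scores are fitted almost exactly. A correct ranking traps each score between two rare items between two such fitted scores.

**Lemma 4.3** (Power series representation). *Let $\psi:(0,\infty)\to\mathbb R$ be continuous, with $\psi(1)=0$. If (9) holds for every moment matrix, then $\psi(t)=\sum_{k\ge1}c_k(t-1)^k$ for all $t>0$, with $c_k\ge0$.*

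The proof is in Appendix B.2, and Appendix B.3 completes the proof of Theorem 4.1.

**Remark 4.4.** Consider the Cressie–Read family $\psi(t)=(t^\beta-1)/\beta$ with $\beta\ge0$, where $\beta=0$ means log-sum-exp and $\beta=1$ is mean-variance. By the binomial series, a member is consistent with a shared encoder exactly when $\beta$ is a positive integer.

The reduction also applies to InfoNCE (van den Oord et al., 2018) with any fixed number of negatives.

**Corollary 4.5.** *For every $m\ge1$ there is a two-view distribution on a finite set on which no sequence minimizing the expected InfoNCE loss with $m$ negatives over $\mathcal S$ satisfies $\mathcal E(s_j)\to\mathcal E^*$.*

The proof is in Appendix B.4.

### 4.2 Calibration-style inequality

For the mean-variance loss, the calibration inequality holds relative to the shared-encoder class itself.

**Theorem 4.6.** *Let $\phi$ be the mean-variance disutility and assume $\mathbb Er^2<\infty$. Then every bounded score satisfies*

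$$
\mathcal E^*-\mathcal E(s)\le\sqrt{\tfrac2\tau\big(\mathcal L^\phi(s)-\inf\nolimits_{\mathcal S}\mathcal L^\phi\big)}.
$$

*Suppose further that $\mathcal X$ is finite. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of the kernel $r-1$ on $L^2(p_{\mathcal X})$, and let $\mathcal L^\phi_d$ be the infimum of the risk over shared encoders of dimension $d$. Then*

$$
\big(\mathcal E^*-\mathcal E(s)\big)^2\le\tfrac2\tau\big(\mathcal L^\phi(s)-\mathcal L^\phi_d\big)+\sum_{i>d}\sigma_i^2.
$$

The proof, in Appendix B.5, combines the calibration argument of Li et al. (2026a) with the spectral truncation of HaoChen et al. (2021).

## 5 Conclusion

Sharing the encoder changes which contrastive losses are consistent for retrieval. The log-sum-exp loss can reverse an almost perfect ranking that the same architecture represents exactly. The consistent OCE losses are those whose divergence generator is a nonnegative power series in $t-1$.

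Our negative results are worst-case statements and do not measure the regret on natural data. The positive results allow embeddings of large norm and dimension. It remains open to extend the characterization to nonlinear pairwise losses, and to determine the worst-case regret of InfoNCE as a function of the number of negatives.

## Appendix A. Proofs in Section 3

### A.1 Proof of Lemma 3.2

Since $\hat g\ge0$ and $\tau g(0)\le B$, we have $s_0\in\mathcal S_B$. For $s(x,y)=f(x)^\top f(y)$ in $\mathcal S_B$, define

$$
w_s(\chi)=\mathbb E[\chi(y-x)s(x,y)]=\|\mathbb E\,\chi(x)f(x)\|^2\ge0.
$$

Parseval's identity gives $\sum_\chi w_s(\chi)=\mathbb E\,s(x,x)\le B$. Also $w_{s_0}=\tau\hat g$.

Regard $r$ and $\rho$ as functions of $y-x$, and put $Q(s)=\mathbb E[(r-\rho)s]$. The hypotheses give

$$
Q(s)=\sum_\chi(\hat r-\hat\rho)(\chi)\,w_s(\chi)\le\nu\,\mathbb E\,s(x,x)\le\nu\tau g(0)=Q(s_0).
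$$

Because $\mathbb E_y(r-\rho)=0$ for every $x$, formula (5) becomes

$$
\mathcal L^\phi(s)=\tau\mathbb E\,\Gamma(u_s,\rho)-\tau\mathbb E\phi^*(\rho)-Q(s).
$$

For $s=s_0$ we have $u_{s_0}=g-\mu=\psi(\rho)$, so the first term vanishes. Consequently,

$$
\mathcal L^\phi(s)-\mathcal L^\phi(s_0)\ge\tau\mathbb E\,\Gamma(u_s,\rho)\ge0.
$$

By (6), $u_{s_j}\to u_{s_0}$ pointwise along any minimizing sequence. Taking differences at a fixed anchor $x$ removes $\mu_{s_j}(x)$ and proves the last claim. ∎

### A.2 Proof of Lemma 3.3

**The distribution.** Let $\mathbb K\subset M$ consist of the matrices of multiplication by elements of $\mathbb F_{2^N}$ in a fixed basis. It is an $N$-dimensional subspace whose nonzero elements are invertible. Choose the subgroup $H$ as follows.

- With probability $1-\delta$, let $H=P\mathbb K$, where $P$ is a uniform invertible matrix.
- With probability $\delta$, let $H=\{ab^\top:b\in\mathbb F_2^N\}$, where $a\in\mathbb F_2^N$ is uniform.

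In the first case, $y-x$ is zero with probability $2^{-N}$ and is otherwise a uniform invertible matrix. This gives (a) once $2^{-N}\le\delta$.

In both cases, the law of $y-x$ is invariant under left and right multiplication by invertible matrices. The function $\rho_\lambda$ has the same invariance. Hence $\hat r_1(S)$ and $\hat\rho_\lambda(S)$ depend on $S$ only through its rank.

**The coefficients of $r_1$.** Let $S\ne0$. The character $\chi_S$ is trivial on $P\mathbb K$ exactly when $P$ is orthogonal to the $N$-dimensional space $\{SK^\top:K\in\mathbb K\}$. A uniform matrix has this property with probability $2^{-N}$, and is invertible with probability $\prod_{i\le N}(1-2^{-i})>1/4$. For $P$, the probability is therefore at most $4\cdot2^{-N}$.

On the second subgroup, $\chi_S$ is trivial exactly when $a^\top S=0$. By (8),

$$
0\le\hat r_1(S)-\delta\,2^{-\operatorname{rank}S}\le4\cdot2^{-N}.\tag{10}
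$$

In particular, $0\le\hat r_1(S)\le1/2$ for large $N$.

**The coefficients of $\rho_\lambda$.** All powers of $\omega$ have nonnegative Fourier coefficients, so $\hat\rho_\lambda\ge0$ for $\lambda\ge0$. For $0\le\lambda\le\log|M|$, write

$$
e^{\lambda\omega}=1+(e^\lambda-1)\mathbb I_{\{0\}}+R_\lambda,\qquad R_\lambda=(e^{\lambda\omega}-1)\mathbb I_{M\setminus\{0\}}\ge0.
$$

A matrix of rank at most $j$ is a product of an $N\times j$ and a $j\times N$ matrix. So at most $|M|^{1/4}$ matrices have rank at most $N/8$. On these, $R_\lambda\le|M|^{1/2}$, because $\omega\le1/2$ away from zero. On all other matrices, $\lambda\omega\le N^22^{-N/8}$. Thus

$$
\mathbb ER_\lambda\le|M|^{-1/4}+\exp(N^22^{-N/8})-1=o(1)\qquad(N\to\infty).
$$

With $\beta_\lambda=(e^\lambda-1)/|M|$, it follows that

$$
\hat\rho_\lambda(S)=\frac{\beta_\lambda}{1+\beta_\lambda}+o(1),\tag{11}
$$

uniformly in $S\ne0$ and $\lambda\in[0,\log|M|]$.

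**The choice of $\lambda_*$.** Let $\nu(\lambda)$ be the common value of $\hat r_1-\hat\rho_\lambda$ on rank-one matrices. It is continuous in $\lambda$, and $\nu(0)\ge\delta/2$. By (10) and (11), $\nu(\log|M|)=\delta/2-1/2+o(1)$, which is negative for large $N$. Let $\lambda_*$ be the first zero of $\nu$.

If $\operatorname{rank}S\ge2$, then (10) and (11) give

$$
\hat r_1(S)-\hat\rho_\lambda(S)\le\nu(\lambda)-\delta/4+o(1)\le\nu(\lambda)
$$

for large $N$. This proves (b). ∎

### A.3 Proof of Theorem 3.7

Fix $K\ge2/\varepsilon$. By hypothesis there are $t_j\to\infty$ with $\psi(t_j)/t_j\to0$. Bertrand's postulate gives primes $q\in[t_j/(4K),t_j/(2K)]$, and along these primes $\psi(2Kq)=o(q)$. We take $q$ large in this sequence.

**The distribution.** Let $G=\mathbb F_q^2$. Among the $q+1$ lines through the origin, call $h=\lfloor q/(2K^2)\rfloor$ *heavy* and another $l=\lfloor(1-1/K)q/K\rfloor$ *light*. Let $H$ equal each heavy line with probability $2K/q$ and each light line with probability $K/q$. With the remaining probability, which is at most $3K/q$, let $H=G$.

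Each nontrivial character is trivial on exactly one line. By (8), its coefficient $\hat r$ is $2K/q$ if that line is heavy, and at most $K/q$ otherwise.

**The certificate.** Let $\kappa$ be the sum of the indicators of the heavy lines. Then $\hat\kappa$ equals $h/q$ at the trivial character, $1/q$ at nontrivial characters whose line is heavy, and zero elsewhere. For $\beta\in[0,K]$, set

$$
\rho=\alpha+\beta\kappa+q(2K-\beta)\mathbb I_{\{0\}},\qquad\alpha=1-\frac{h\beta+2K-\beta}{q}\in[\tfrac12,1].
$$

The function $\rho$ is positive and has mean one. At a nontrivial character, $\hat\rho$ equals $2K/q$ if the line is heavy, and $(2K-\beta)/q\ge K/q$ otherwise. So $\hat r\le\hat\rho$, with equality wherever $\hat\kappa>0$.

Put $g=(\psi(\alpha+\beta)-\psi(\alpha))\kappa$ and $\mu=-\psi(\alpha)$. Then $\rho=\phi'(g-\mu)$ away from the origin. At the origin, this identity requires

$$
\psi(\rho(0))-\psi(\alpha)=h\big(\psi(\alpha+\beta)-\psi(\alpha)\big).\tag{12}
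$$

At $\beta=0$, the left side is positive and the right side is zero. At $\beta=K$, the left side is at most $\psi(2Kq)-\psi(1/2)=o(q)$. The right side is then at least $h\psi(K)$, which has order $q$. By continuity, (12) holds for some $\beta\in(0,K)$.

Lemma 3.2 now applies with $\nu=0$ and $B=\infty$. A minimizer exists, and every minimizer ranks exactly as $\kappa(y-x)$ does.

**The AUC.** A positive has $\kappa(y-x)>0$ with probability at most $1/K+o(1)$. Otherwise it can at best tie with a negative. Hence every minimizer has AUC at most $\frac12+\frac1{2K}+o(1)$.

The union of the heavy and light lines contains $y-x$ with probability $1-o(1)$. It contains $y'-x$ with probability at most $(h+l)/q\le1/K$. Thus $\mathcal E^*\ge1-1/K-o(1)$. Taking $q$ large completes the proof. ∎

## Appendix B. Proofs in Section 4

### B.1 Proof of Lemma 4.2

Let $A_{ij}=\mathbb E[d_id_j]$ for $i,j$ in a finite set $I$. Fix $\eta>0$ with $2\eta<\min_{i,j}A_{ij}$.

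**Step 1: the distribution.** Choose a nonnegative, finitely valued, mean-one variable $V$ that takes each value $A_{ij}\pm\eta$ with positive probability. For $\theta\in(0,1)$, enlarge the probability space of the $d_i$ as follows. With probability $1-\theta$, keep their original joint law. With probability $\theta$, set them all equal to $V$. Call the enlarged space $(\mathcal C,\pi)$, where $\pi>0$, and let $c_{ij}^\pm$ be the atom on which $V=A_{ij}\pm\eta$.

Let $\mathcal X=\mathcal C\sqcup I$. For small $\epsilon>0$, class $c\sim\pi$ emits each item $i\in I$ with probability $\epsilon d_i(c)$, and otherwise emits the item $c$. Then $p_{\mathcal X}(i)=\epsilon$ and $p_{\mathcal X}(c)=\pi(c)(1-\epsilon\sum_id_i(c))$.

Finally, with probability $\theta$, replace the latent class by an extra class that emits from $p_{\mathcal X}$. The marginal is unchanged, and the density ratio is

$$
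\begin{aligned}
r(c,c')&=\theta+(1-\theta)\,\mathbb I[c=c']/\pi(c),\\
r(i,c)&=\theta+(1-\theta)\,d_i(c),\\
r(i,j)&=\theta+(1-\theta)\,\mathbb E_\pi[d_id_j].
\end{aligned}
$$

It is positive and does not depend on $\epsilon$. As $\theta\to0$, we have $r(i,j)\to A_{ij}$ and $r(i,c_{ij}^\pm)\to A_{ij}\pm\eta$. Fix $\theta$ so small that, for all $i,j$,

$$
A_{ij}-2\eta<r(i,c_{ij}^-)<r(i,j)<r(i,c_{ij}^+)<A_{ij}+2\eta.\tag{13}
$$

**Step 2: a comparator with excess risk $O(\epsilon^2)$.** Consider the symmetric matrix

$$
\bar u(x,y)=\psi(r(x,y))-\psi(\theta)+\Lambda\,\mathbb I[x=y\in I].
$$

Its $\mathcal C\times\mathcal C$ block is diagonal, with positive diagonal entries. By the Schur complement criterion, $\bar u$ is PSD for some $\Lambda$ independent of $\epsilon$.

Bound (7) for the score $\tau\bar u$ by using $\mu=-\psi(\theta)$. Only the pairs $(i,i)$ contribute, and each has weight $\epsilon^2$. Hence $\inf_{\mathcal S}\mathcal L^\phi-\mathcal L^\phi_*=O(\epsilon^2)$.

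**Step 3: trapping the scores.** On a finite space, $\mathcal E$ takes finitely many values. So (ii) provides $s_\epsilon\in\mathcal S$ with

$$
\mathcal E(s_\epsilon)=\mathcal E^*,\qquad\mathcal L^\phi(s_\epsilon)-\mathcal L^\phi_*=O(\epsilon^2).
$$

Write $u_\epsilon=u_{s_\epsilon}$. For small $\epsilon$, the pair $(i,c)$ has weight at least $\epsilon\pi(c)/2$ in (7). Therefore $\Gamma(u_\epsilon(i,c),r(i,c))=O(\epsilon)$, and (6) gives

$$
u_\epsilon(i,c)\to\psi(r(i,c))\qquad(\epsilon\to0).\tag{14}
$$

Since $s_\epsilon$ ranks optimally, (13) implies $u_\epsilon(i,c_{ij}^-)<u_\epsilon(i,j)<u_\epsilon(i,c_{ij}^+)$. For small $\epsilon$ we obtain

$$
\psi(A_{ij}-2\eta)\le u_\epsilon(i,j)\le\psi(A_{ij}+2\eta).
$$

If $\sum_iw_i=0$, the offsets $\mu_{s_\epsilon}(i)$ cancel, so

$$
\sum_{i,j}w_iw_j\,u_\epsilon(i,j)=\frac1\tau\sum_{i,j}w_iw_j\,s_\epsilon(i,j)\ge0.
$$

Letting $\eta\to0$ and using the continuity of $\psi$ proves (9). ∎

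### B.2 Proof of Lemma 4.3

We use Bernstein's theorem on absolutely monotonic functions (Widder, 1941, Chapter IV). It states that if $F$ is continuous on $[0,\infty)$ and all its forward differences of every order $k\ge1$ are nonnegative, then $F(a)=F(0)+\sum_{k\ge1}c_ka^k$ for all $a\ge0$, with $c_k\ge0$.

**Step 1: test matrices.** Fix $b\in[0,1)$, $a,t\ge0$ and $k\ge1$. On the index set $\{\pm1\}\times\{0,\dots,k\}$, define

$$
A_{(\sigma,i),(\sigma',j)}=1+\sigma\sigma'b+a+t\,ij>0.
$$

This is a limit of moment matrices. To see this, take four atoms of masses $\zeta,\zeta,\frac12-\zeta,\frac12-\zeta$. Let $d_{\sigma,i}$ take the respective values

$$
\sqrt{a/\zeta},\qquad i\sqrt{t/\zeta},\qquad1+\sigma\sqrt b,\qquad1-\sigma\sqrt b.
$$

As $\zeta\to0$, the means tend to one and the second moments tend to $A$. Dividing each variable by its mean gives moment matrices converging to $A$. Hence (9) holds for $A$.

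Let $v_i=(-1)^{k-i}\binom ki$. Then $\sum_iv_ii^l$ equals zero for $0\le l<k$ and equals $k!$ for $l=k$. Define the continuous functions

$$
F_\pm(a)=\psi(1+a+b)\pm\psi(1+a-b),\qquad a\ge0.
$$

Apply (9) first with $w_{\sigma,i}=v_i$ and then with $w_{\sigma,i}=\sigma v_i$. For both $F=F_+$ and $F=F_-$, this yields

$$
\sum_{i,j}v_iv_jF(a+t\,ij)\ge0\qquad\text{for all }a,t\ge0.\tag{15}
$$

**Step 2: absolute monotonicity.** We follow the argument of Horn (1969). Let $J$ be a smooth probability density with compact support in $(0,1)$, and put $F_\zeta(a)=\int F(a+\zeta z)J(z)\,dz$. This function is smooth on $(0,\infty)$ and also satisfies (15). Expanding at $t=0$ gives

$$
0\le k!\,F_\zeta^{(k)}(a)\,t^k+O(t^{k+1}).
$$

Thus $F_\zeta^{(k)}\ge0$ for every $k\ge1$. All forward differences of $F_\zeta$ are therefore nonnegative, and letting $\zeta\to0$ gives the same for $F$. By Bernstein's theorem, $F_+$ and $F_-$ are restrictions of entire functions whose nonconstant Taylor coefficients are nonnegative.

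**Step 3: continuation below one.** Taking $b=0$ shows that $\psi$ agrees on $[1,\infty)$ with an entire function $\Psi(t)=\sum_{k\ge1}c_k(t-1)^k$, where $c_k\ge0$.

For $b\in(0,1)$, the identity $2\psi(1+a-b)=F_+(a)-F_-(a)$ shows that $\psi$ agrees with an entire function on $[1-b,\infty)$. By the identity theorem, that function is $\Psi$. Letting $b\to1$ completes the proof. ∎

### B.3 Proof of Theorem 4.1

We first record a step from the calibration proof of Li et al. (2026a), stated for general $\phi$.

**Lemma B.1.** *For bounded $s$ and $\rho=\phi'(u_s)$, we have $\mathcal E^*-\mathcal E(s)\le\mathbb E|r-\rho|$.*

*Proof.* Let $r',s',\rho'$ denote the values at $(x,y')$. By (3),

$$
\mathcal E^*-\mathcal E(s)\le\tfrac12\,\mathbb E\big[|r-r'|\;\mathbb I[(r-r')(s-s')\le0]\big].
$$

For fixed $x$, $\rho$ is a nondecreasing function of $s$. On the indicated event we therefore have $(r-r')(\rho-\rho')\le0$, and so $|r-r'|\le|r-\rho|+|r'-\rho'|$. ∎

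**(i)$\Rightarrow$(ii).** This is immediate, since $\mathcal L^\phi_*$ is finite for the distributions in (ii).

**(ii)$\Rightarrow$(iv).** Combine Lemmas 4.2 and 4.3, and integrate $\psi$.

**(iv)$\Rightarrow$(iii).** Differentiating gives $\psi(t)=\sum_{k\ge1}c_k(t-1)^k$ with $c_k\ge0$, and this series has infinite radius of convergence.

Take increasing finite partitions of $\mathcal X$ that generate its $\sigma$-algebra. Let $r_j$ be the average of $r$ over products of cells of the $j$th partition, ignoring null cells. Then $r_j\to r$ almost everywhere by martingale convergence.

Each $r_j$ is the ratio of a two-view distribution on the finite set of cells. By (4) and the Schur product theorem, $u_j=\sum_kc_k(r_j-1)^k$ is PSD, so $\tau u_j\in\mathcal S$. Moreover $\phi'(u_j)=r_j$, which holds by continuity also where $r_j=0$. Taking $\mu=0$ in (5) gives

$$
\mathcal L^\phi(\tau u_j)\le\tau\mathbb E[\phi(u_j)-ru_j]=\tau\mathbb E[\phi(u_j)-r_ju_j]=-\tau\mathbb E\phi^*(r_j).
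$$

The function $\phi^*$ is nonnegative and lower semicontinuous. By Fatou's lemma, $\limsup_j\mathcal L^\phi(\tau u_j)\le\mathcal L^\phi_*$.

**(iii)$\Rightarrow$(i).** Let $s_j$ be a minimizing sequence in $\mathcal S$ and put $\rho_j=\phi'(u_{s_j})$. By (iii) and (7), $\mathbb E\,\Gamma(u_{s_j},r)\to0$. By (6), every subsequence has a further subsequence along which $\rho_j\to r$ almost everywhere on $\{r>0\}$.

Both $r$ and $\rho_j$ have mean one, and $0\le(r-\rho_j)_+\le r$. Dominated convergence gives

$$
\mathbb E|r-\rho_j|=2\,\mathbb E(r-\rho_j)_+\to0
$$

along the further subsequence, and hence along the whole sequence. Lemma B.1 yields $\mathcal E(s_j)\to\mathcal E^*$. ∎

### B.4 Proof of Corollary 4.5

Shuffle the positive among the $m$ negatives to obtain a list $(y_0,\dots,y_m)$. Given $x$ and the list, the posterior probability that $y_j$ is the positive is proportional to $r(x,y_j)$. The excess InfoNCE risk over unrestricted scores is the expected KL divergence between this posterior and the softmax of $s(x,y_j)/\tau$.

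Suppose that the corollary fails, and repeat Appendix B.1 with $\psi=\log$. For the comparator $\tau\bar u$, the divergence is bounded. It vanishes unless the anchor is some $i\in I$ and the list contains $i$, an event of probability $O(\epsilon^2)$. We therefore again obtain optimally ranking scores $s_\epsilon\in\mathcal S$ with excess risk $O(\epsilon^2)$.

Fix $c'\in\mathcal C$. The anchor $i$ together with the list $(c,c',\dots,c')$ has probability of order $\epsilon$, so the divergence on this event tends to zero. This gives (14) for

$$
u_\epsilon(i,y)=\frac{s_\epsilon(i,y)-s_\epsilon(i,c')}{\tau}+\log r(i,c').
$$

The rest of Step 3 is unchanged and proves (9) for $\psi=\log$. This contradicts Lemma 4.3, because the second Taylor coefficient of $\log$ at $1$ is negative. ∎

### B.5 Proof of Theorem 4.6

For the mean-variance loss, $\phi^*(t)=\frac12(t-1)^2$ on $[0,\infty)$. For $t\ge0$, the gap $\Gamma(u,t)$ equals $\frac12(1+u-t)^2$ if $u\ge-1$, and $\frac12t^2-t(1+u)$ otherwise. In both cases,

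$$
\tfrac12\big(\phi'(u)-t\big)^2\le\Gamma(u,t)\le\tfrac12(1+u-t)^2.\tag{16}
$$

Lemma B.1, the Cauchy–Schwarz inequality, (7) and the left side of (16) give

$$
\big(\mathcal E^*-\mathcal E(s)\big)^2\le\tfrac2\tau\big(\mathcal L^\phi(s)-\mathcal L^\phi_*\big).\tag{17}
$$

By Theorem 4.1, $\mathcal L^\phi_*=\inf_{\mathcal S}\mathcal L^\phi$. This proves the first claim.

For the second claim, let $K_d$ be the eigenexpansion of $r-1$ truncated after $d$ terms. By (4), $\tau K_d$ is the score of a shared encoder of dimension $d$. Using $\mu=0$ in (7) and the right side of (16), we get

$$
\mathcal L^\phi_d-\mathcal L^\phi_*\le\frac\tau2\,\mathbb E(1+K_d-r)^2=\frac\tau2\sum_{i>d}\sigma_i^2.
$$

Substituting this into (17) completes the proof. ∎
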